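\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}

\title{Chaos-Induced Flocking in Strongly Coupled Asymmetric Networks of Cucker-Smale Type\\ with Finite-Range Hysteretic Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents in unbounded space that share an internal velocity dynamics and align through asymmetric weights of finite range. Such dynamics is usually treated as a disturbance. We show that it can cause flocking, from arbitrarily distant positions. For internal dynamics with a convex trapping region, two-way links with hysteresis, and a gain above an explicit bound, we identify the critical sensing range for flocking from almost every initial state. It is determined by two uncoupled agents. A dichotomy of P\'olya type follows when the dynamics is time-periodic and almost every velocity tends to a mixing, uniformly hyperbolic chaotic attractor. In dimensions one and two, under an incommensurability condition on periodic orbits, any number of agents flock from almost every initial state, however short the range. In dimension three or more no finite range suffices. Two weaker large-gain results carry the planar phenomenon over to weights without hysteresis.
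\end{abstract}

\section{INTRODUCTION}
A central question about cooperative networks is when local interactions produce global agreement. In the model of Cucker and Smale \cite{CS}, $n$ agents with positions $x_i$ and velocities $v_i$ obey
\begin{equation}\label{eq:cs}
\dot x_i=v_i,\qquad \dot v_i=\sum_j w_{ij}(t,x)(v_j-v_i).
\end{equation}
They \emph{flock} if their velocity differences tend to zero and their distances stay bounded. If the weights dominate a non-increasing, non-integrable function of the distance, every solution flocks \cite{HL,MT}. If the weights have finite range, agents that start far apart and move away from each other never interact. Results for that case therefore rest on connectivity \cite{JLM}, high density \cite{MPT,CL}, or confinement \cite{Shv}.

\subsection{Flocking with Internal Dynamics}
To obtain richer collective motions than uniform translation, Somarakis, Paraskevas, Baras and Motee \cite{SPBM} gave all agents a common, possibly chaotic, internal dynamics:
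\begin{equation}\label{eq:source}
\dot x_i=v_i,\qquad \dot v_i=g(t,v_i)+\sum_j w_{ij}(t,x)(v_j-v_i).
\end{equation}
They sought the relation between $g$, the coupling and the initial state that decides flocking. With $S_\infty$ denoting the diameter in the maximum norm, their sufficient condition is as follows.

\begin{thm}[\cite{SPBM}]\label{thm:source}
Let $w_{ij}(t,x)\ge\psi(S_\infty(x))$ with $\psi\ge0$ non-increasing, and let $K$ bound the logarithmic maximum norm of the Jacobian of $g$. If $S_\infty(v^0)=\int_{S_\infty(x^0)}^{D}(n\psi(s)-K)\,ds$ for some $D$ with $n\psi(D)>K$, then the solution of \eqref{eq:source} flocks.
\end{thm}

Chaos forces $K>0$. For weights of finite range the theorem then requires every agent to start within range of every other. It leaves open whether agents that start out of contact can ever be expected to flock.

\subsection{Our Contributions}
The instability that Theorem \ref{thm:source} has to overcome also works in favor of flocking. The relative position of two uncoupled chaotic agents resembles a random walk, and by P\'olya's theorem \cite{Pol} such walks are recurrent only in dimensions one and two. We turn this analogy into theorems about the coupled deterministic network.

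Our main model uses links with hysteresis: a two-way link is made at distance $\rho$ and dropped at a larger distance $R$. The weights are asymmetric, the gain exceeds an explicit bound, and $g$ has a convex trapping region. Theorem \ref{thm:range} identifies a number $\rho_*\in[0,\infty]$ such that almost every initial state flocks if $\rho>\rho_*$, and this fails if $\rho<\rho_*$. The number does not depend on $n$, on the weights, or on the connected graph of permitted links.

Theorem \ref{thm:polya} treats time-periodic $g$ with a mixing, uniformly hyperbolic chaotic attractor that attracts almost every velocity. In dimensions one and two $\rho_*=0$, provided that the mean velocities of periodic orbits are incommensurate. In higher dimensions $\rho_*=\infty$. Thus a planar group can assemble from almost every initial state with an arbitrarily short sensing range, and without attraction, confinement, noise or initial connectivity. Section \ref{sec:examples} constructs smooth vector fields with this property.

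Theorem \ref{thm:memoryless} concerns the same planar dynamics without hysteresis, and its conclusions are weaker. Two agents with an ordinary compactly supported kernel flock with probability tending to one as the gain grows, uniformly in their separation. If communication comes in short pulses, any number of agents flock from almost every state once the gain exceeds a value that depends on the state.

\subsection{Literature Review}
The closest work on generic initial data is that of Shvydkoy \cite{Shv}. For $g=0$ on a torus he proves alignment from almost every state for two agents, and for any number of sticky agents. We borrow his idea that only finitely many mergers occur and that exceptional cluster velocities come from a null set of initial data. In his sticky model those velocities are linear averages. Ours are limits of a nonlinear switched flow, and space is not compact.

Hysteresis is a standard device in connectivity control \cite{JE,ZJP}, and Chazelle \cite{Cha} uses another form of it to prove convergence of flocking networks. Noise can merge the clusters of bounded-confidence opinion models \cite{SCH}. Mobile chaotic oscillators are studied in \cite{Fra}, where the motion is random and independent of the internal state. We know of no earlier theorem in which deterministic internal chaos yields almost global flocking at finite range.

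Our ergodic tools are the recurrence theorem of Conze and Schmidt \cite{Con,Sch} and the invariance principle of Melbourne and Nicol \cite{MN}. Density of planar Birkhoff sums is known in substance \cite{Gui}, and we include a short proof of the form we need. Lemma \ref{lem:phase} is a version of the classical asymptotic phase \cite{Fen}.

\section{Preliminaries}
\noindent{\it Notations:} Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator or supremum norm. For $B\subset[n]$ put $S_B(y)=\max_{i,j\in B}|y_i-y_j|$ and $S=S_{[n]}$. Flocking means $S(v(t))\to0$ and $\sup_tS(x(t))<\infty$. Graphs on $[n]$ are undirected and identified with their edge sets. ``Null'' and ``almost every'' refer to Lebesgue measure unless another is named. The constant $c$ may change from line to line.

\vspace{0.2cm}
\noindent{\it The Contraction Coefficient:} If all entries of a stochastic matrix $P$ are at least $\lambda$, then $S(Py)\le(1-\lambda)S(y)$. The following consequence is proved in the Appendix.

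\begin{lem}\label{lem:contraction}
Let $E$ be a connected graph on $B\subset[n]$. Let $\alpha(t)$ and $W_{ij}(t)$ be continuous, with $0\le W_{ij}\le\theta\alpha$ for $i,j\in B$ and $W_{ij}\ge\alpha\ge0$ for $\{i,j\}\in E$. Put $\lambda=e^{-n\theta}/n!$. If
$$\dot y_i=\sum_{j\in B}W_{ij}(y_j-y_i)+q_i\quad(i\in B),\qquad S_B(q)\le L\,S_B(y)+\ell(t),$$
then, with $\Gamma(s,t)=\int_s^t(\lambda\alpha-2L)$,
$$S_B(y(t))\le2e^{-\Gamma(s,t)}S_B(y(s))+2\int_s^te^{-\Gamma(s',t)}\ell(s')\,ds'.$$
\end{lem}

\section{Networks of Cucker-Smale Type with Finite Range}
We allow $x_i\in\R^d$, $v_i\in\R^r$ and $\dot x_i=Cv_i$, where $C$ has rank $d$ and $\|C\|\le1$. Model \eqref{eq:source} has $C=I$. Let $\phi_t$ be the solution map of $\dot z=g(t,z)$ from time $0$ to time $t$, and put $F=\phi_1$ and $T=F\times F$.

\begin{assum}\label{as:g}
The field $g$ is $C^2$ and $1$-periodic in $t$ (possibly autonomous). There is a compact convex set $U\subset\R^r$ that solutions cannot leave, and $F(U)\subset\inte U$.
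\end{assum}

Initial velocities are taken in $U$. As observed in \cite{SPBM}, they stay there, since both $g(t,v_i)$ and $v_j-v_i$ lie in the tangent cone of $U$ at $v_i$. We may therefore cut $g$ off outside a neighborhood of $U$. Then $\phi_t$ is a diffeomorphism of $\R^r$. Let $L\ge1$ be a Lipschitz constant of $g$ in $z$.

\subsection{Links with Hysteresis and the Critical Range}
Fix a connected graph $H$ of permitted links, and radii $0<\rho<R$. The graph $E(0)$ consists of the edges $\{i,j\}\in H$ with $|x_i^0-x_j^0|\le\rho$. An edge of $H$ enters $E(t)$ when its length falls to $\rho$ and leaves when its length rises to $R$. The network is
\begin{equation}\label{eq:model1}
\dot x_i=Cv_i,\qquad \dot v_i=g(t,v_i)+\kappa\sum_{j:\{i,j\}\in E(t)}w_{ij}(t,x)(v_j-v_i).
\end{equation}
Speeds are bounded, so switching times cannot accumulate and solutions exist for all $t\ge0$.

\begin{assum}\label{as:w}
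The functions $w_{ij}$ and $\nabla_xw_{ij}$ are continuous and bounded, and $1\le w_{ij}\le\theta$.
\end{assum}

No symmetry is assumed. Only the values of $w_{ij}$ at $|x_i-x_j|\le R$ are used. Hence smooth positive decaying weights are covered, after rescaling and modification at larger distances.

Two uncoupled agents with initial velocities $a,b$ have relative displacement
$$X(t;a,b)=\int_0^tC\big(\phi_s(a)-\phi_s(b)\big)\,ds.$$
Call $(a,b)$ \emph{self-aligning} if $X$ is bounded and $\phi_t(a)-\phi_t(b)\to0$. Set $\varrho(a,b)=0$ for such pairs, and otherwise
$$\varrho(a,b)=\sup_{y\in\R^d}\ \liminf_{t\to\infty}|y+X(t;a,b)|.$$
Note that $\varrho\circ T=\varrho$. The \emph{critical range} is $\rho_*=\esssup_{U^2}\varrho$.

\begin{thm}\label{thm:range}
Consider \eqref{eq:model1} under Assumptions \ref{as:g} and \ref{as:w}, with a gain such that
\begin{equation}\label{eq:gain}
\gamma:=\frac{e^{-n\theta}}{n!}\,\kappa-2L\ \ge\ \max\Big\{4L,\ \frac{n^2\diam U}{R-\rho}\Big\}.
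\end{equation}
\noindent(1.) If $\rho>\rho_*$, almost every initial state in $\R^{nd}\times U^n$ flocks. If moreover the self-aligning pairs in $U^2$ form a null set, then for almost every initial state $E(t)$ is eventually constant and connected, and $S(v(t))=O(e^{-\gamma t})$.

\noindent(2.) If $\rho<\rho_*$, a set of initial states of positive measure fails to flock.
\end{thm}

The difficulty is that coupling contracts volume. It could conceivably drive a set of positive measure onto the exceptional trajectories that never meet. The next lemma, proved in the Appendix, excludes this.

\begin{lem}\label{lem:phase}
Hold the graph in \eqref{eq:model1} fixed, with components $B_1,\dots,B_m$, and allow initial velocities in $\R^r$. Put $\Delta(t)=\max_lS_{B_l}(v(t))$. If $\gamma\ge4L$, there are $c,\Delta_*>0$, depending only on $g,n,\kappa$ and the bounds in Assumption \ref{as:w}, with the following properties.

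\noindent(1.) There are unique \emph{phases} $z_1,\dots,z_m\in\R^r$ such that
\begin{equation}\label{eq:phase}
|v_i(t)-\phi_t(z_l)|\le c\,\Delta(0)e^{-\gamma t},\qquad i\in B_l,\ t\ge0.
\end{equation}
\noindent(2.) Fix an initial state with $\Delta(0)\le\Delta_*$, and add $h_l\in\R^r$ to every initial velocity in $B_l$. The map $(h_1,\dots,h_m)\mapsto(z_1,\dots,z_m)$ is a bi-Lipschitz bijection of $\R^{mr}$.
\end{lem}

By periodicity of $g$, the lemma applies from any integer initial time.

\begin{proof}[Proof of Theorem \ref{thm:range}]
There are four steps.

\noindent\textit{a) No link is lost:} Until a first loss the graph only grows. The life of an edge therefore splits into at most $\binom n2$ intervals on which the graph is constant. On an interval starting at $s$, Lemma \ref{lem:contraction} with $\alpha=\kappa$, $q_i=g(t,v_i)$ and $\ell=0$ bounds the velocity spread of each component by $2e^{-\gamma(t-s)}\diam U$. So the length of the edge never exceeds $\rho+n(n-1)\gamma^{-1}\diam U<R$.

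We may thus discard the rule for removing edges. The resulting system can be started at any time with any graph $E\subset H$. Its switching times are hitting times of closed sets, so the sets of states considered below are measurable.

\noindent\textit{b) Solutions with a constant graph:} Let $\rho>\rho_*$. Let $Z\subset\R^{2r}$ be the null set of pairs that some iterate of $T$ maps into $\{\varrho\ge\rho\}\cap U^2$. Fix $E$ and an initial time $t_0$.

At each integer time, consider the states with $\Delta\le\Delta_*$ for which the phases of two components form a pair in $Z$. They form a null set, by Lemma \ref{lem:phase}(2.) and Fubini's theorem. The flow with fixed graph $E$ consists of diffeomorphisms, and $\Delta(t)\to0$ along it. Hence almost every state at time $t_0$ has no pair of phases in $Z$ at some integer time, which we rename $0$.

Suppose that such a solution has velocities in $U$ and never acquires a new edge. By \eqref{eq:phase}, $F^k(z_l)$ approaches $U$. Since $F(U)\subset\inte U$, it lies in $U$ for large $k$. Therefore $\varrho(z_l,z_{l'})<\rho$ for $l\ne l'$. If $\{i,j\}\in H$ joins $B_l$ to $B_{l'}$, integrating \eqref{eq:phase} gives a vector $y$ with
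$$\rho<|x_i(t)-x_j(t)|=|y+X(t;z_l,z_{l'})|+o(1).$$
This is compatible with $\varrho(z_l,z_{l'})<\rho$ only if the pair is self-aligning. Each component flocks and $H$ is connected, so the whole group flocks.

\noindent\textit{c) Passing through the switches:} Let $\mathcal O_E$ be the open set of $(t,x,v)$ with $v\in(\inte U)^n$ and $|x_i-x_j|>\rho$ for all $\{i,j\}\in H\setminus E$. Let $\mathcal B_E\subset\mathcal O_E$ consist of the points from which the solution started with graph $E$ fails to flock. We show by induction on the size of $H\setminus E$ that every section $\{t=t_0\}$ of $\mathcal B_E$ is null.

The points of this section whose solutions acquire no edge form a null set by b). This also settles $E=H$. Every other solution has a first switching point $p$ on a hypersurface $M_{ij}=\{(t,x,v):|x_i-x_j|=\rho\}$ with $\{i,j\}\in H\setminus E$. Three subsets of $M_{ij}$ are null in $M_{ij}$:
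\begin{itemize}
\item the points that lie on a second such hypersurface;
\item the points with $v\in\partial(U^n)$;
\item the tangencies $\langle x_i-x_j,C(v_i-v_j)\rangle=0$, because $C$ is onto.
\end{itemize}
If $p$ is in none of them, then $p\in\mathcal B_{E'}$, where $E'$ is $E$ with $\{i,j\}$ added. Near $p$, the set $\mathcal B_{E'}$ is a union of orbit segments of the $E'$-flow, which cross $M_{ij}$ transversally. It is null by induction, so Fubini's theorem in a flow box shows that its trace on $M_{ij}$ near $p$ is null.

The possible points $p$ thus form a null subset of $M_{ij}$. Following the $E$-flow back to time $t_0$ is a $C^1$ map between manifolds of equal dimension, so it sends null sets to null sets. This completes the induction and proves the first claim of (1.).

For the second claim, add to $Z$ the self-aligning pairs in $U^2$ and their preimages under the iterates of $T$. Then b) shows that almost no solution keeps a constant disconnected graph. Repeat c) with ``becomes connected'' in place of ``flocks''. The rate follows from Lemma \ref{lem:contraction}.

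\noindent\textit{d) Below the critical range:} Let $\rho<\rho_*$. For each $(a,b)\in U^2$ with $\varrho(a,b)>\rho$, there are $k\ge1$ and rational $y$ and $\delta>0$ such that $|y+X(t;T^k(a,b))|\ge\rho+\delta$ for all $t\ge0$. There are countably many choices. Hence, for some $y$ and $\delta$, there is a compact set $\mathcal K\subset(\inte U)^2$ of positive measure whose pairs are not self-aligning and satisfy $|y+X(t)|\ge\rho+\delta$ for all $t\ge0$.

Label the agents so that $H$ stays connected when agent $n$ is removed. Start agent $n$ within $\varepsilon$ of $0$. Start the others within $\varepsilon$ of $y$, with velocity differences at most $\varepsilon$. For small $\varepsilon$ the components are $[n-1]$ and $\{n\}$. For each choice of these positions and differences, Lemma \ref{lem:phase} gives a set of $(v_1^0,v_n^0)$ of positive measure with $(z_1,z_2)\in\mathcal K$. By \eqref{eq:phase}, these initial velocities all lie in $U$, and $|x_i(t)-x_n(t)|\ge\rho+\delta-c\varepsilon>\rho$ for $i<n$. So the graph never changes. The group does not flock, because $(z_1,z_2)$ is not self-aligning.
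\end{proof}

\subsection{Chaotic Internal Dynamics}
\begin{assum}\label{as:chaos}
The map $F$ has a topologically mixing, uniformly hyperbolic attractor $\Lambda\subset U$. It is not a single point, and it attracts almost every point of $U$.
\end{assum}

The \emph{drift} of a point $a\in\Lambda$ of period $k$ is its mean velocity $\frac1k\int_0^kC\phi_s(a)\,ds$. Call $\Lambda$ \emph{spanning} if the differences of drifts span $\R^d$. Call it \emph{incommensurate} if finitely many of these differences generate a dense subgroup of $\R^d$. In the plane, four periodic orbits with generic drifts suffice.

\begin{thm}\label{thm:polya}
Under Assumptions \ref{as:g} and \ref{as:chaos}, the self-aligning pairs in $U^2$ form a null set, and the following alternative holds.

\noindent(1.) If $d\le2$ and $\Lambda$ is spanning, then $\rho_*<\infty$. If $d\le2$ and $\Lambda$ is incommensurate, then $\rho_*=0$. In the latter case every network \eqref{eq:model1} satisfying Assumption \ref{as:w} and \eqref{eq:gain} flocks exponentially from almost every initial state, whatever $n$, $H$ and $0<\rho<R$ are.

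\noindent(2.) If $d\ge3$ or $\Lambda$ is not spanning, then $\rho_*=\infty$. Moreover, take any coupling that is inactive until two agents come within a fixed distance $R$. If the agents start independently and uniformly in $\{|x|\le D\}\times U$, the probability of flocking tends to $0$ as $D\to\infty$.
\end{thm}

The set $\Lambda^2$ is a mixing hyperbolic attractor of $T$. We use four known facts about it.

\noindent\textbf{(F1)} \emph{Coding} \cite[Chs.~1, 3, 4]{Bow}. There are a mixing two-sided subshift of finite type $(\Omega,\sigma)$ and a H\"older surjection $\pi:\Omega\to\Lambda^2$ with $\pi\sigma=T\pi$. Every periodic point has a periodic code. The unique SRB measure is the image of an ergodic Gibbs measure $\nu$ of full support. Split $\omega\in\Omega$ into its past $\omega^-=(\omega_j)_{j\le0}$ and its future $\omega^+=(\omega_j)_{j\ge1}$, with marginal laws $\nu^\pm$. On admissible pairs, the density of $\nu$ with respect to $\nu^-\times\nu^+$ lies between two positive constants.

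\noindent\textbf{(F2)} \emph{Absolute continuity} \cite[Ch.~4]{Bow}. A uniform random pair $(a,b)\in U^2$ can be coupled with a sequence $\omega$, whose law is absolutely continuous with respect to $\nu$, so that $T^k(a,b)-T^k\pi\omega\to0$ exponentially. Indeed, the orbit almost surely enters a local stable manifold of $\Lambda^2$. By the volume lemma, the points of these manifolds with a given initial itinerary have volume at most $c$ times the $\nu$-measure of that itinerary. Record the itinerary from the entry time on, and draw the earlier symbols from the conditional law of $\nu$.

\noindent\textbf{(F3)} \emph{Diffusion.} The H\"older function $f(\omega)=X(1;\pi\omega)$ has Birkhoff sums $X(k;\pi\omega)$. Its mean is zero, because the SRB measure is invariant under exchange of the two agents. On a suitable probability space, almost surely $X(k)=W(k)+O(k^{1/2-\delta})$ for some $\delta>0$ and a Brownian motion $W$ \cite{MN}. The covariance of $W$ vanishes in a direction $y$ if and only if all periodic sums of $\langle y,f\rangle$ vanish, and in that case its Birkhoff sums are bounded \cite[Chs.~3, 4]{PP}. So $W$ is nondegenerate exactly when $\Lambda$ is spanning.

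\noindent\textbf{(F4)} \emph{Recurrence} \cite[Thms.~3 and 10]{Sch}, \cite{Con}. The partial sums $X(k)$ of an ergodic stationary sequence satisfy $\liminf_k|X(k)|=0$ almost surely in two cases: the sequence is real, integrable and centered; or it is planar and $X(k)/\sqrt k$ converges in law to a centered Gaussian.

By Sinai's lemma \cite[Lemma~1.6]{Bow}, with time reversed, $f=\tilde f+u\circ\sigma-u$, where $\tilde f,u$ are H\"older and $\tilde f$ depends only on the past. Put
$$s_k=\sum_{j=0}^{k-1}\tilde f\circ\sigma^j,\qquad \chi_{y,\omega}(t)=y+u(\omega)+X(t;\pi\omega).$$
Then $s_k$ is measurable for the $\sigma$-field $\mathcal F_k$ generated by $(\omega_j)_{j\le k}$, and
\begin{equation}\label{eq:restart}
\chi_{y,\omega}(k+t)=\chi_{y+s_k,\,\sigma^k\omega}(t).
\end{equation}
The next lemma, also proved in the Appendix, says that a meeting is possible after any past.

\begin{lem}\label{lem:steer}
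If $\Lambda$ is spanning, there is $\rho_0<\infty$ with the following property. For all $\rho'>\rho_0$, all $y\in\R^d$ and every past $\omega^-$, there are an admissible future $\omega^+$ and an integer $m\ge1$ with $|\chi_{y,\omega}(m)|<\rho'$. If $\Lambda$ is incommensurate, one can take $\rho_0=0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:polya}]
For $\nu$-almost every $\omega$ the orbit of $\pi\omega$ is dense in $\Lambda^2$, so it does not converge to the diagonal. By (F2), almost no pair in $U^2$ is self-aligning. Note also that $X(t;a,b)-X(t;\pi\omega)$ converges under the coupling in (F2).

\noindent(1.) By (F3) and (F4), almost surely $|s_k|\le2\|u\|+1$ infinitely often. Fix $y$ and $\rho'>\rho_0$. The inequality in Lemma \ref{lem:steer} persists under small changes of the offset and of the past, and for all futures with a long enough prescribed beginning. The set of pasts is compact. So (F1) gives $c_0>0$ such that, for every past and every $|y'|\le|y|+2\|u\|+1$,
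$$\nu\big(|\chi_{y',\omega}(m)|<\rho'\text{ for some integer }m\ge1\ \big|\ \omega^-\big)\ge c_0.$$
Let $A_N$ be the event that $|\chi_{y,\omega}(m)|<\rho'$ for some integer $m\ge N$. By \eqref{eq:restart}, almost surely $\nu(A_N\mid\mathcal F_k)\ge c_0$ for infinitely many $k$. These conditional probabilities converge to the indicator of $A_N$, so $\nu(A_N)=1$. Taking all $N$ and all rational $y,\rho'$, we obtain
\begin{equation}\label{eq:dense}
\sup_{y\in\R^d}\ \liminf_{k\to\infty,\ k\in\mathbb N}|y+X(k)|\le\rho_0
\end{equation}
for $\nu$-almost every $\omega$. This property is unchanged when a convergent sequence is added to $X$. By (F2) it holds for almost every $(a,b)\in U^2$. Hence $\rho_*\le\rho_0$, and Theorem \ref{thm:range} gives the remaining claim.

\noindent(2.) We claim that, for almost every $(a,b)$ and every $R$, the $R$-neighborhood of the path of $X$ meets $\{|y|\le2D\}$ in a set of volume $o(D^d)$.

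If $\Lambda$ is not spanning, (F2) and (F3) confine the path to a slab, and the claim follows. Otherwise $d\ge3$ and $W$ is nondegenerate. Then almost surely $|W(t)|/t^p\to\infty$ for every $p<1/2$ \cite{DE}. By (F2) and (F3), $|X(t;a,b)|\ge t^{2/5}$ for large $t$. So the path leaves the ball of radius $2D+R$ for good by time $O(D^{5/2})$. Its speed is bounded, so the volume is $O(D^{5/2})=o(D^d)$.

The claim gives $\varrho=\infty$ almost everywhere. By dominated convergence, it also shows that the probability that any two of the $n$ uncoupled trajectories come within $R$ tends to zero. Outside this event the coupling never acts, and almost surely the agents do not flock.
\end{proof}

\begin{rem}
In (1.), ``almost every'' cannot be replaced by ``every''. Two agents on periodic orbits with different drifts never meet if they start far enough apart in the direction of their relative drift.
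\end{rem}

\subsection{Weights without Hysteresis}
We return to \eqref{eq:source}, with $d=r=2$, $C=I$ and
\begin{equation}\label{eq:model2}
w_{ij}(t,x)=\alpha(t)\,\psi_{ij}(|x_i-x_j|).
\end{equation}

\begin{assum}\label{as:psi}
Each $\psi_{ij}$ is Lipschitz and non-increasing, positive on $[0,R)$ and zero on $[R,\infty)$.
\end{assum}

\begin{thm}\label{thm:memoryless}
Consider the planar network \eqref{eq:source}, \eqref{eq:model2} under Assumptions \ref{as:g}, \ref{as:chaos} and \ref{as:psi}, with $\Lambda$ incommensurate.

\noindent(1.) Let $n=2$ and $\alpha\equiv\kappa$. Let $x_1^0-x_2^0$ be uniform in the unit disc about $y$, and let $v^0$ be independent of it and uniform in $U^2$. As $\kappa\to\infty$, the probability of flocking tends to $1$ uniformly in $y\in\R^2$.

\noindent(2.) Let $n$ be arbitrary. For each $\kappa>1$ let $\alpha=\alpha_\kappa\ge0$ be continuous and supported in the intervals $[k,k+1/\kappa]$, $k\in\mathbb Z$, with integral $\kappa$ over each. Then almost every initial state flocks for all $\kappa$ above a threshold that depends on the state.
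\end{thm}

Part (1.) uses one more lemma from the Appendix.

\begin{lem}\label{lem:capture}
In the setting of (1.), for each $\delta>0$ there is $\kappa_\delta$ such that, for $\kappa\ge\kappa_\delta$, the solution flocks if at some time either $|x_1-x_2|\le R-\delta$, or $|x_1-x_2|=R$ and $\frac d{dt}|x_1-x_2|\le-\delta$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:memoryless}]
(1.) The agents are uncoupled until their first contact. We must show that this contact is rarely almost tangential, uniformly in $y$.

Say that a $C^1$ curve $\chi$ has \emph{margin} $\delta\in(0,1)$ if there are $0\le t_1<t_2$ such that
\begin{itemize}
\item $|\chi|>R+\delta$ on $[0,t_1]$, and $|\chi(t_2)|<R-\delta$;
\item $R/2<|\chi|<R+1$ and $\frac d{dt}|\chi|<-\delta$ on $[t_1,t_2]$.
\end{itemize}
This condition is open under locally uniform $C^1$ convergence. A curve that starts outside the circle of radius $R$ and first meets it transversally has some margin. Almost every translate of a given $C^1$ curve is transversal to the circle, by Sard's theorem for the map $(t,p)\mapsto p-\chi(t)$, $|p|=R$.

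First let $\omega$ have law $\nu$, and let $\zeta$ be independent and uniform in $\{|\zeta|\le K\}$. Fix $K'>K+R+2+\|u\|+\|\tilde f\|+\diam U$. We claim that
\begin{equation}\label{eq:margin}
\lim_{\delta\to0}\ \sup_{|y|>K'}\ \mathbb P\big(\chi_{y+\zeta,\omega}\text{ does not have margin }\delta\big)=0.
\end{equation}
Stop at the first $k$ with $|y+s_k|\le K'$. This time is finite almost surely, by \eqref{eq:dense} with $\rho_0=0$. Until then $|\chi_{y+\zeta,\omega}|>R+2$, and $y'=y+s_k$ lies in the annulus $K'-\|\tilde f\|\le|y'|\le K'$.

Let $\beta_\delta(\omega^-,y')$ be the measure, under $\nu^+$ times the law of $\zeta$, of the admissible $(\omega^+,\zeta)$ for which $\chi_{y'+\zeta,\omega}$ does not have margin $\delta$. By \eqref{eq:restart} and (F1), the probability in \eqref{eq:margin} is at most $c\sup\beta_\delta$. The supremum is over the compact set of pasts and points of the annulus.

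Each $\beta_\delta$ is upper semicontinuous, by Fatou's lemma. Property \eqref{eq:dense} depends only on the future, so it holds for $\nu^+$-almost every future and every admissible past. Together with Sard's theorem, this shows that $\beta_\delta$ decreases to $0$ at every point as $\delta\downarrow0$. Dini's theorem gives \eqref{eq:margin}.

Now couple the actual initial velocities with $\omega$ as in (F2), independently of the positions. The uncoupled relative position is $\chi_{y+\zeta,\omega}(t)$ plus a remainder that tends to zero together with its derivative. Neither the remainder nor $(\omega,\zeta)$ depends on $y$. Given $\omega$ and the velocities, $\zeta$ is uniform in a unit disc. So $(\omega,\zeta)$ has a density with respect to $\nu$ times Lebesgue measure.

Fix $\varepsilon>0$. Truncating this density and using \eqref{eq:margin}, we find $\delta$ such that $\chi_{y+\zeta,\omega}$ has margin $\delta$ with probability at least $1-\varepsilon/2$, for all large $|y|$. Speeds are bounded, so the time needed to approach the circle tends to infinity with $|y|$, and the remainder is then negligible. Hence there is $K''$ such that, for $|y|\ge K''$, the first contact has inward speed at least $\delta/2$ with probability at least $1-\varepsilon$.

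For $|y|\le K''$, the initial laws are all dominated by one finite, absolutely continuous measure. By \eqref{eq:dense} and Sard's theorem, almost every state starts strictly within range or has a transversal first contact. So, for small enough $\delta$, the hypothesis of Lemma \ref{lem:capture} holds with probability at least $1-\varepsilon$ for these $y$ too. The lemma finishes the proof.

(2.) Let $E(x)$ be the graph of pairs at distance less than $R$. On a component $B$, the Laplacian of the weights $\psi_{ij}$ has a left null probability vector $\mu^B(x)$. Define an \emph{ideal process} as follows. At each integer time, every velocity in $B$ is replaced by $\sum_{j\in B}\mu_j^Bv_j$. Between integer times the agents are uncoupled. Components then move rigidly, so they can only merge.

For a given partition, the state consists of the positions and one velocity per block. Averaging is a linear surjection in the velocities for fixed $x$, and uncoupled motion is a diffeomorphism. Under both, preimages of null sets are null. So, for almost every initial state and at every integer time, no distance equals $R$ and the velocities of any two blocks satisfy \eqref{eq:dense} with $\rho_0=0$. A partition with two or more blocks therefore cannot persist, and $E(x(k_0))$ is connected for some integer $k_0$.

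Fix such an initial state. We show by induction that, as $\kappa\to\infty$, the true state at each integer $k\le k_0$ tends to the ideal state before averaging. During the pulse at time $k$ the positions move by $O(1/\kappa)$. So the values of $\psi_{ij}$ converge uniformly, and for large $\kappa$ they vanish between distinct components. Lemma \ref{lem:contraction} gives $S_B(v(t))\le c\exp(-\lambda'\int_k^t\alpha)$ during the pulse, with $\lambda'>0$ independent of $\kappa$. Thus $S_B(v)\to0$ at the end of the pulse, and $\int\alpha S_B(v)\,dt=O(1)$ over the pulse. With the ideal vector $\mu^B$, the mean $\sum_j\mu_j^Bv_j$ changes by
$$O(1/\kappa)+o(1)\int\alpha S_B(v)\,dt=o(1).$$
Continuity of the uncoupled flow completes the induction.

For some $\delta>0$ and all large $\kappa$, the true state at time $k_0$ has a connected graph of edges of length at most $R-2\delta$. Note that $\int_{k_0}^t\alpha\ge\kappa(t-k_0)-1$. While those lengths stay below $R-\delta$, Lemma \ref{lem:contraction} therefore gives $S(v(t))\le ce^{-(\lambda''\kappa-2L)(t-k_0)}$, with $c,\lambda''>0$ independent of $\kappa$. For large $\kappa$ the integral of this bound is less than $\delta$. So the bound holds forever and the solution flocks.
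\end{proof}

\section{Examples}\label{sec:examples}
Throughout this section $C=I$.

\subsection{Example 1. Chaotic Flocking in the Plane}
Let $U$ be the closed unit disc. Plykin \cite{Ply}, \cite[\S17.2]{KH} constructed a smooth orientation-preserving embedding $F:U\to\inte U$ with a mixing hyperbolic attractor that attracts all points except finitely many sources. It is the period map of a smooth field satisfying Assumption \ref{as:g}. During the first half period, contract $U$ radially by a factor of two. During the second, deform this embedding into $F$ by an isotopy supported in $\inte U$, which exists by the disc theorem \cite[Ch.~8]{Hir}.

To make the attractor incommensurate, choose points $a_1,\dots,a_4$ on distinct periodic orbits in $\Lambda$. Let $\varphi_l(t,z)\ge0$ be smooth $1$-periodic bumps concentrated near $(\frac12,\phi_{1/2}(a_l))$, each vanishing along the other three orbits. For small vectors $y_l$, replace $\phi_t$ by
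$$\Big(\mathrm{id}+\sum_l\varphi_l(t,\cdot)\,y_l\Big)\circ\phi_t.$$
This is the flow of a small smooth perturbation of $g$, with the same $F$ and $U$. The drift of $a_l$ moves by a positive multiple of $y_l$. By Kronecker's theorem, the three drift differences generate a dense subgroup for almost every choice of the $y_l$.

For this one field, every network \eqref{eq:model1} satisfying Assumption \ref{as:w} and \eqref{eq:gain} flocks from almost every state. Adding the equation $\dot z^{(3)}=-z^{(3)}$ and perturbing five orbits gives an incommensurate attractor in $\R^3$. There, by Theorem \ref{thm:polya}(2.), no finite range suffices at any gain.

\subsection{Example 2. Limit Cycles}
Let $g$ be autonomous and satisfy Assumption \ref{as:g}, with an exponentially stable limit cycle in $U$. Two solutions that approach the cycle with different phases do not align, and their relative displacement is bounded. Hence $\rho_*=\infty$. For assembling a planar flock, this regular dynamics is worse than the chaotic one of Example 1.

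\subsection{Example 3. The Lorenz System}
The chaotic example in \cite{SPBM} is the classical Lorenz field. Assumption \ref{as:g} holds for a large ball centered at $(0,0,38)$. The equation $\dot z^{(1)}=10(z^{(2)}-z^{(1)})$ shows that $X^{(2)}-X^{(1)}$ is bounded. So $\varrho=\infty$ for every pair that is not self-aligning.

Such pairs have positive measure. Otherwise almost every solution would be asymptotic to its image under the symmetry $z\mapsto(-z^{(1)},-z^{(2)},z^{(3)})$. It would then converge to the origin, whose stable manifold is null. Hence $\rho_*=\infty$, and by Theorem \ref{thm:range} a strongly coupled Lorenz network \eqref{eq:model1} needs a restriction on its initial state at every finite range.

\section{Discussion}
For strongly coupled links with hysteresis, almost global flocking is decided by whether two uncoupled agents meet. For hyperbolic chaos with incommensurate drifts, this in turn is decided by the dimension. Three limitations remain.

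\subsection{The Role of Hysteresis}
We have not proved flocking from almost every state at a \emph{fixed} gain for the weights \eqref{eq:model2}. Near the edge of the range the coupling can alter the dynamics without capturing the agents, and our argument does not exclude stable unsynchronized motions there. Hysteresis makes every contact permanent.

\subsection{Other Chaotic Systems}
Theorem \ref{thm:range} needs no hyperbolicity. Theorem \ref{thm:polya} does not cover autonomous chaotic flows or nonuniformly hyperbolic attractors. For such systems the remaining task is to decide \eqref{eq:dense}, which involves no network.

\subsection{Connection Topologies and Gain}
The graph $H$ may be any connected graph, but links act in both directions. With one-way links an agent can be pulled between two independent leaders, and step a) fails. The gain \eqref{eq:gain} does not depend on the initial state, but it grows rapidly with $n$ and we have not optimized it.

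\appendix
\begin{proof}[Proof of Lemma \ref{lem:contraction}]
Let $P(t,s)$ be the stochastic transition matrix for $q=0$, and let $A$ be the adjacency matrix of $E$. The generator dominates $\alpha(A-n\theta I)$ entrywise. When $\int_s^t\alpha=1$ this gives $P(t,s)\ge e^{-n\theta}e^A$, whose entries are at least $\lambda$ by connectivity. Hence in general $P(t,s)$ multiplies spreads by at most
$$(1-\lambda)^{\lfloor\int_s^t\alpha\rfloor}\le2e^{-\lambda\int_s^t\alpha}.$$
Variation of constants gives $S_B(y(t))\le M(t)$, where
$$M(t)=2e^{-\lambda\int_s^t\alpha}S_B(y(s))+2\int_s^te^{-\lambda\int_{s'}^t\alpha}\big(LS_B(y(s'))+\ell(s')\big)\,ds'.$$
Then $\dot M\le-(\lambda\alpha-2L)M+2\ell$, and integration gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phase}]
Write $\Delta_0=\Delta(0)$. By Lemma \ref{lem:contraction}, $\Delta(t)\le2\Delta_0e^{-\gamma t}$. So the coupling terms $p_i=\dot v_i-g(t,v_i)$ satisfy $|p_i|\le c\Delta_0e^{-\gamma t}$. The variational equations of $g$ give
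$$\|D(\phi_t\circ\phi_s^{-1})\|\le e^{L|t-s|},\qquad \|D^2(\phi_t^{-1})\|\le ce^{2Lt}.$$
Choose one agent $i$ in $B_l$ and put $z_l(t)=\phi_t^{-1}(v_i(t))$. Then
\begin{equation}\label{eq:z}
\dot z_l=D(\phi_t^{-1})(v_i)\,p_i.
\end{equation}
This is integrable, so $z_l=\lim z_l(t)$ exists. Differentiating $\phi_t(z_l(s))$ in $s$ gives
$$|\phi_t(z_l)-v_i(t)|\le\int_t^\infty e^{L(s-t)}|p_i(s)|\,ds\le c\Delta_0e^{-\gamma t}.$$
The bound on $\Delta$ extends this to all of $B_l$. The phases are unique because $\gamma>L$. This proves (1.).

For (2.), let $\Delta_0\le1$; the shift $h$ does not change $\Delta_0$. Let $\partial$ denote the derivative in $h$ along a unit vector, and put $\xi_i=\partial x_i$, $\eta_i=\partial v_i$. Then $\dot\xi_i=C\eta_i$ and
$$\dot\eta_i=D_zg(t,v_i)\eta_i+\partial p_i,\qquad
\partial p_i=\kappa\sum_jw_{ij}(\eta_j-\eta_i)+\kappa\sum_j\langle\nabla_xw_{ij},\xi\rangle(v_j-v_i),$$
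with sums over the neighbors of $i$. Let $N=\max_i\max\{|\xi_i|,|\eta_i|\}$. At an index maximizing $|\eta_i|$ we have $\langle\eta_i,\eta_j-\eta_i\rangle\le0$. Since $\|C\|\le1\le L$, the upper right derivative of $N$ is at most $(L+c\Delta)N$. Therefore $N\le ce^{Lt}$.

Apply Lemma \ref{lem:contraction} to $\eta$ on $B_l$, with $\ell=c\Delta N$. As $S_{B_l}(\eta(0))=0$,
$$S_{B_l}(\eta(t))\le c\Delta_0\int_0^te^{-\gamma(t-s)}e^{(L-\gamma)s}\,ds\le c\Delta_0e^{(L-\gamma)t}.$$
Consequently $|\partial p_i|\le c\Delta_0e^{(L-\gamma)t}$. Differentiating \eqref{eq:z} gives
$$|\partial\dot z_l|\le ce^{2Lt}N|p_i|+e^{Lt}|\partial p_i|\le c\Delta_0e^{(3L-\gamma)t}\le c\Delta_0e^{-Lt}.$$
All constants are independent of $h$. So $h\mapsto z$ is a translation plus a map with Lipschitz constant at most $c\Delta_0$. Choose $\Delta_*\le1$ with $c\Delta_*\le1/2$ and apply the contraction principle.
\end{proof}

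\begin{proof}[Proof of Lemma \ref{lem:steer}]
Choose drift differences $p_1,\dots,p_q$ that span $\R^d$, and that generate a dense subgroup in the incommensurate case. List each one together with its negative, so that $\sum_lp_l=0$. By (F1) there are words $P_l$ of a common length $N$ such that the periodic repetition of $P_l$ has $\tilde f$-sum $Np_l$ over one period. Let $\rho_0$ be the supremum of the distances from points of $\R^d$ to the group generated by the $Np_l$. It is finite, and it is zero in the incommensurate case.

By mixing, choose connecting words $J_0,\dots,J_q$ and an infinite tail $\omega^*$ such that
$$\omega=\omega^-J_0\,P_1^{k_1}J_1\cdots P_q^{k_q}J_q\,\omega^*$$
is admissible for all $k_l\ge1$. Let $m$ be the position at which $\omega^*$ starts. Then $\chi_{y,\omega}(m)=y+s_m+u(\sigma^m\omega)$.

Consider the term of $s_m$ at the $j$-th place of the block $P_l^{k_l}$. Since $\tilde f$ is H\"older and depends only on the past, this term differs from its periodic counterpart by an amount exponentially small in $j$. For fixed $j$ it converges as $\min_lk_l\to\infty$. So do the finitely many terms outside the blocks, and so does $u(\sigma^m\omega)$. Dominated convergence gives a vector $y_*$ with
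$$\chi_{y,\omega}(m)=y+y_*+N\sum_lk_lp_l+o(1).$$
Choose integers $n_l$ with $|y+y_*+N\sum_ln_lp_l|<\rho'$, and take $k_l=n_l+k$ with $k$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:capture}]
Put $\xi=x_1-x_2$, $\eta=v_1-v_2$ and $\psi=\psi_{12}+\psi_{21}$. Then $\dot\xi=\eta$ and $|\dot\eta+\kappa\psi(|\xi|)\eta|\le L|\eta|$. While $|\xi|\le R'$, the speed $|\eta|$ decays at rate at least $\kappa\psi(R')-L$. So the solution flocks if, at some time and for some $R'$,
\begin{equation}\label{eq:trap}
\kappa\psi(R')>L\qquad\text{and}\qquad|\eta|<(\kappa\psi(R')-L)(R'-|\xi|).
\end{equation}
In the first case of the lemma, take $R'=R-\delta/2$ and $\kappa$ large.

In the second case, measure time from the contact and put $G(t)=\exp(-\kappa\int_0^t\psi(|\xi|))$. The vector $\tilde\eta=\eta/G$ satisfies $|\dot{\tilde\eta}|\le L|\tilde\eta|$, and $|\dot\xi|\le\diam U$. Hence there are $\tau,c>0$, depending only on $\delta,R,L$ and $U$, such that on $[0,2\tau]$
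$$|\eta|\le cG,\qquad \tfrac d{dt}|\xi|\le-\tfrac12\delta G.$$
Let $R'=|\xi(\tau)|$ and $Q=\kappa\psi(R')$. Since $\psi$ is non-increasing, $G\ge e^{-Q\tau}$ on $[0,\tau]$. Therefore
$$Q\ge\kappa\,\psi\big(R-\tfrac12\delta\tau e^{-Q\tau}\big).$$
This forces $Q\to\infty$ as $\kappa\to\infty$, uniformly over the solutions considered. Finally, $R'-|\xi(2\tau)|\ge\frac12\delta\tau G(2\tau)$ and $|\eta(2\tau)|\le cG(2\tau)$. So \eqref{eq:trap} holds at time $2\tau$ once $(Q-L)\delta\tau>2c$.
\end{proof}

\end{document}
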